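# Identifying Causal Graphs with Many Finite Confounders from Nonparametric Rank Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what rank constraints reveal about a causal graph that has direct links and any number of independent hidden confounders, each with an unknown finite number of states. The observed variables take values in an interval and have arbitrary positive continuous conditional densities. We give constraints that every such model satisfies and that are sufficient when the dependences are weak. Two graphs have the same constraints if and only if they are related by two elementary moves, and this can be decided in polynomial time. Among generic models, the distribution determines the direct links up to Markov equivalence. If every confounder has at least three states, it determines both the links and the confounded pairs up to the two moves.

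## 1 Introduction

A dependence may come from a direct causal link or from a hidden common cause. Sgouritsa et al. (2013) observed that these leave different traces when the observations are continuous and the common cause is finite. The common cause gives the distribution finite tensor rank, whereas a sufficiently rich direct link makes the rank infinite. They used this to recognize one graph, in which a single confounder explains all dependences. Once a direct link is present, their criterion gives no further information. We carry the idea through for all graphs.

Let $X_v$, $v\in V=\{1,\dots,d\}$, take values in $[0,1]$. Their direct links form a directed acyclic graph (DAG) $G$. The *family* $F_v$ consists of $v$ and its parents. Let $Z_1,\dots,Z_L$ be independent hidden variables without parents, each having finitely many states and some set of observed children. The observed density is

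$$p(x)=\sum_{z}\prod_{l=1}^{L}P(z_l)\prod_{v\in V}k_v(x_{F_v},z).\tag{1}$$

Each kernel $k_v$ is positive and continuous, integrates to one in $x_v$, and depends only on those $z_l$ that have $v$ as a child. The *graph* $\mathcal G$ of the model is $G$ together with an edge $a\leftrightarrow b$ whenever $a$ and $b$ are children of one confounder. It does not specify the numbers of states.

We ask (a) which constraints $\mathcal G$ puts on $p$, (b) which graphs have the same constraints, and (c) whether $p$ determines the resulting class of graphs. Section 2 treats (a). Section 3 gives two moves that preserve the constraints, and Section 4 extracts an invariant of the graph from a generic density. Section 5 shows that the moves and the invariant match, which answers (b) and, for confounders with at least three states, (c). Section 6 contains examples. We do not use inequality constraints or prior bounds on the numbers of states.

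## 2 Rank Constraints of a Causal Graph

For unrestricted confounders, Tian & Pearl (2002) derived constraints by alternately factorizing and marginalizing the density. These define the nested Markov model (Richardson et al., 2023), and Evans (2018) proved that they exhaust the equality constraints for discrete observations. We take the graphical notions below from this work and from Shpitser et al. (2018). Finite confounders add a rank constraint at every step of the recursion.

### 2.1 Intrinsic Sets

The words *connected* and *component* always refer to the edges $\leftrightarrow$ within a vertex set. *First* and *last* refer to a topological order. For $C\subseteq V$, put

$$F(C)=\bigcup_{v\in C}F_v,\qquad K(C)=\{A: A\subseteq F_v\text{ for some }v\in C\}.$$

A *head* of $C$ is a vertex of $C$ with no child in $C$, and $\operatorname{hd}(C)$ is the set of heads. The *closure* $\langle A\rangle$ is the union of all connected sets whose heads lie in $A$. A set is *closed* if it equals its closure, and *intrinsic* if it is nonempty, closed and connected. To compute $\langle A\rangle$, start from $V$ and repeatedly delete a vertex outside $A$ that is a head of its current component.

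**Lemma 1 (intrinsic sets)**

1. *$\langle A\rangle$ is closed, its heads lie in $A$, and it is connected if $A$ is.*
2. *Components of closed sets are intrinsic. If $S$ is intrinsic and $h\in\operatorname{hd}(S)$, then $S\setminus h$ is closed. The intrinsic sets are exactly the ends of chains $S_0\supset S_1\supset\cdots$, where $S_0$ is a component of $V$ and $S_{i+1}$ is a component of $S_i\setminus h_i$ for a head $h_i$ of $S_i$.*
3. *Let $S$ be intrinsic and $C$ connected, with $\operatorname{hd}(C)\subseteq F(S)$. If $\langle C\cup S\rangle$ is connected, then $C\subseteq S$.*

**Proof.** 1. Let $C$ be connected with heads in $\langle A\rangle$. For each head, adjoin a connected set that contains it and has its heads in $A$. The union is connected and has its heads in $A$, so $C\subseteq\langle A\rangle$. The other claims follow from the definition.

2. A connected set with heads in one component of a closed set lies in the closed set, hence in that component. A connected set with heads in $S\setminus h$ lies in $S$ and cannot contain $h$, which would be one of its heads. Thus chains end in intrinsic sets. Conversely, if $S\subsetneq S_i$ is intrinsic, some head of $S_i$ lies outside $S$, and the chain can be continued towards $S$.

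3. The heads of $\langle C\cup S\rangle$ lie in $\operatorname{hd}(C)\cup S$. Every vertex of $F(S)\setminus S$ has a child in $S$, so these heads lie in the closed set $S$. □

### 2.2 Completeness of the Constraints

Let $\mathcal R(S)$ be the algebra of finite sums of products $\prod_{v\in S}f_v(x_{F_v})$ with continuous factors. Without direct links, these are the continuous functions of finite tensor rank.

**Definition 1 (rank model)** *A density $p$ belongs to $\mathcal M(\mathcal G)$ if there are positive functions $Q_S\in\mathcal R(S)$, one for each intrinsic $S$, with*

$$p=Q_V,\qquad \int Q_S\,dx_h=Q_{S\setminus h}\quad\text{for }h\in\operatorname{hd}(S).\tag{2}$$

*For closed $T$, $Q_T$ denotes the product of $Q_D$ over the components $D$ of $T$.*

The $Q_S$ can be computed from $p$. Integrating out the vertices of a closed set $T$ in reverse order gives the formula of Tian and Pearl for each component $D$:

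$$Q_D=\prod_{y\in D}\frac{\int Q_T\,dx_{\{v\in T:\,v>y\}}}{\int Q_T\,dx_{\{v\in T:\,v\ge y\}}}.\tag{3}$$

Applying (2) and (3) along a chain yields $Q_S$.

Call a function *$(r,\varepsilon)$-small* if it is a sum of at most $r$ products, in each of which the sup norms of the factors multiply to at most $\varepsilon$. Call $p\in\mathcal M(\mathcal G)$ *$(r,\varepsilon)$-weak* if every $Q_S-1$ is $(r,\varepsilon)$-small in $\mathcal R(S)$. A construction *preserves weakness* if it turns such bounds into bounds $(r',\varepsilon')$, where $r'$ depends only on $r$ and $d$, and $\varepsilon'\to0$ as $\varepsilon\to0$.

Let $\mathcal U(C)$ be the span of the products $\prod_{v\in C}f_v(x_{F_v})$ of continuous factors with $\int f_v\,dx_v=0$ for every $v$. Given $\varphi_C\in\mathcal U(C)$ for each nonempty connected $C$, define

$$W_T=\sum_{\{C_1,\dots,C_j\}}\varphi_{C_1}\cdots\varphi_{C_j}.\tag{4}$$

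The sum runs over collections of disjoint connected subsets of $T$. The empty collection contributes $1$.

**Lemma 2 (expansion)** *A positive function $p$ lies in $\mathcal M(\mathcal G)$ if and only if $p=W_V$ for some choice of the $\varphi_C$. Passing between the $Q_S-1$ and the $\varphi_C$ preserves weakness.*

**Proof.** The function $W_T\in\mathcal R(T)$ factorizes over the components of $T$, and $\int W_T\,dx_h=W_{T\setminus h}$ for each head $h$. If $W_V>0$, then inductively along a chain each $W_S$ has no zero. It integrates to one, so it is positive. We may therefore take $Q_S=W_S$.

Conversely, put $\varphi_C=0$ unless $C$ is intrinsic. In order of increasing size, choose $\varphi_S\in\mathcal R(S)$ so that $W_S=Q_S$. By (2), $\int\varphi_S\,dx_h=0$ for each head $h$. Only the factor $f_h$ of a product involves $x_h$, so we may subtract its mean in every product.

For a vertex $v$ that is not a head, put $m=\int f_v\,dx_v$ and write

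$$f_v=(f_v-m)+m\cos^2(2\pi x_v)+m\sin^2(2\pi x_v).$$

In the last two terms, move one cosine or sine to the factor of a child of $v$ in $S$. This shows $\varphi_S\in\mathcal U(S)$. Both conversions use boundedly many sums, products and the above splittings, so they preserve weakness. □

**Theorem 1 (completeness)** *Every density (1) with graph $\mathcal G$ lies in $\mathcal M(\mathcal G)$. Conversely, for every $r$ there is $\varepsilon>0$ such that every $(r,\varepsilon)$-weak $p\in\mathcal M(\mathcal G)$ has the form (1), with one finite confounder for each edge $\leftrightarrow$.*

**Proof.** For the first claim, take $Q_S=\mathbb E_Z\prod_{v\in S}k_v$.

For the converse we use a parity construction in the spirit of Evans (2018). List the products occurring in the $\varphi_C$ as $\prod_{v\in C_j}f_{j,v}$. Their number is bounded, and after rescaling all factors are uniformly small as $\varepsilon\to0$. For each $j$, put independent fair signs on the edges of a spanning tree of $C_j$. Let $\xi_{j,v}$ be the product of those at $v$, and set

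$$k_v=1+\sum_{j:\,v\in C_j}\xi_{j,v}f_{j,v}.$$

These are positive kernels for small $\varepsilon$, and the signs on one edge form a finite confounder. In the expansion of $\mathbb E\prod_vk_v$, a term survives exactly when each $j$ is chosen by all vertices of $C_j$ or by none. The expectation is thus $W_V=p$. □

## 3 Moves that Preserve the Constraints

Without confounders, Markov equivalent DAGs are related by reversals of *covered* edges, that is, edges $v\to w$ with $F_w=F_v\cup\{w\}$ (Chickering, 1995). We need a restricted version of this move and a second one that changes the confounding.

For disjoint sets, say that $S$ *absorbs* $D$ if $F(D)\in K(S)$.

**Lemma 3 (absorption)** *Let $\mathcal G^+$ arise from $\mathcal G$ by adding edges $\leftrightarrow$. Suppose every $\mathcal G^+$-intrinsic set $S$ has a $\mathcal G$-component $S^\circ$ that absorbs all its other $\mathcal G$-components. Then $\mathcal M(\mathcal G)=\mathcal M(\mathcal G^+)$, and weakness is preserved in both directions.*

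**Proof.** Lemma 2 gives $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal G^+)$.

Every $\mathcal G^+$-closed set is $\mathcal G$-closed. If $D\ne S^\circ$ is a component of $S$, then all of $F(D)$ consists of parents of one vertex of $S^\circ$. Hence $\operatorname{hd}(S^\circ)=\operatorname{hd}(S)$ and $\mathcal R(S^\circ)=\mathcal R(S)$.

The map $S\mapsto S^\circ$ is a bijection between the intrinsic sets of the two graphs. It is injective because an intrinsic set is the closure of its heads. If $T$ is $\mathcal G$-intrinsic and $S$ is its $\mathcal G^+$-closure, then $\operatorname{hd}(S^\circ)\subseteq T$, which forces $T=S^\circ$.

Given functions $Q_S$ for $\mathcal G^+$, define by induction on $|S|$

$$Q^\circ_{S^\circ}=Q_S\Big/\prod_{D\ne S^\circ}Q^\circ_D.$$

Each $1/Q^\circ_D$ is a function of a single family of $S^\circ$. So $Q^\circ_{S^\circ}\in\mathcal R(S^\circ)$, and weakness is preserved. By construction, $Q_T=Q^\circ_T$ for every $\mathcal G^+$-closed $T$, including $V$. For a head $h$ of $S$, the factors $Q^\circ_D$ with $D\ne S^\circ$ do not involve $x_h$. Cancelling them in (2) gives (2) for $S^\circ$. □

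Call $v,w$ *twins* if $v\leftrightarrow w$ and they have the same other $\leftrightarrow$-neighbours.

**Lemma 4 (twin reversal)** *Reversing a covered edge between twins preserves the rank model and weakness.*

**Proof.** Whenever a collection in (4) has distinct members containing $v$ and $w$, merge them and add their product to the function $\varphi$ of their union. This is an invertible change of the $\varphi_C$. It restricts (4) to collections in which at most one member meets $\{v,w\}$.

For $B\subseteq V\setminus\{v,w\}$, the sets $B\cup\{v\}$, $B\cup\{w\}$ and $B\cup\{v,w\}$ are all connected or all disconnected. Only the sum of their three functions now matters. It ranges over the span of

$$\mathcal U(B)\cdot\Big\{f(x_{F_v\cup F_w}):\iint f\,dx_v\,dx_w=0\Big\},$$

which does not depend on the direction of the edge. To split $f$ for either direction, we subtract its mean in the later variable. This preserves weakness. □

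By a *move* we mean a twin reversal, or an absorption in either direction.

**Definition 2 (reduced graph)** *A graph is saturated if $a\leftrightarrow b$ whenever some connected set contains $a$ and $b$ and has its heads in $\{a,b\}$. It is reduced if, in addition, there is no vertex $b$ and component $D$ of $\langle b\rangle\setminus b$ such that $\langle b\rangle\setminus D$ absorbs $D$.*

**Lemma 5 (reduction)**

1. *Absorptions turn any graph into a reduced one in polynomial time.*
2. *In a reduced graph, let $E\subsetneq D$ be intrinsic, with no intrinsic set strictly between them. If $F(E)\subseteq F_c$ and $c\in D$, then $c\in E$.*

**Proof.** 1. First add all edges demanded by saturation. A closed set containing $a$ and $b$ contains the witnessing connected set, so its components do not change. By Lemma 1, the intrinsic sets do not change either, and this step is an absorption. Witnesses can be replaced by their closures, so the result is saturated.

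If $(b,D)$ violates the second condition, delete the edges between $D$ and $b$. To see that this is an absorption, let $S\ni b$ be intrinsic before the deletion. Then $\langle b\rangle\subseteq S$. If some $t\in S\setminus\langle b\rangle$ is a $\leftrightarrow$-neighbour of $D$, saturation gives $t\leftrightarrow b$, and $S$ stays connected. Otherwise $S$ splits into $D$ and $S\setminus D$, and the latter absorbs $D$.

The graph stays saturated, because a witness for a deleted edge would lie in the old $\langle b\rangle$, where $D$ is now separated from $b$. Each repetition deletes at least one edge.

2. Choose a head $h$ of $D$ outside $E$. By maximality, $E$ is a component of $D\setminus h$. Thus $E\cup\{h\}$ is connected and has closure $D$. If $c\notin E$, every vertex of $E$ has the child $c$. Then $D=\langle h\rangle$, and $(h,E)$ contradicts reducedness. □

## 4 Identifying the Signature of a Graph

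### 4.1 The Signature

We use two known collections of sets. The first is

$$\mathcal I=\{A: v\in A\subseteq F_v\text{ for some }v\}.$$

Two DAGs have the same $\mathcal I$ exactly when they are Markov equivalent (Studený et al., 2010). The second, from Evans (2018), is

$$\mathcal P=\{A:\operatorname{hd}(C)\subseteq A\subseteq F(C)\text{ for some nonempty connected }C\}.$$

We may replace $C$ by its closure. Every such $C$ contains the last vertex of $A$, so by Lemma 1.3 exactly one of them is intrinsic. We call it $S(A)$. For example, $S(F_v)=\langle v\rangle$, and $S(F(D))=D$ for intrinsic $D$.

These collections do not suffice (Section 6), so we add a relation.

**Definition 3 (signature)** *For $A,U\in\mathcal P$ with $A\subseteq U$, write $A\preceq U$ if $S(A)\subseteq S(U)$ or $A\in K(S(U))$. The signature of $\mathcal G$ is $(\mathcal I,\mathcal P,\preceq)$.*

Write $A\bowtie B$ if $A\preceq A\cup B$ and $B\preceq A\cup B$. This relation is determined by the signature.

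**Lemma 6 (linked sets)** *For $A,B\in\mathcal P$, we have $A\bowtie B$ if and only if*

$$\langle S(A)\cup S(B)\rangle\text{ is connected},\quad\text{or}\quad A\in K(S(B)),\quad\text{or}\quad B\in K(S(A)).\tag{5}$$

**Proof.** In the three cases, $S(A\cup B)$ is respectively the displayed closure, $S(B)$ or $S(A)$. Each gives $A\bowtie B$.

Conversely, put $T=S(A\cup B)$, and let the last vertex of $A\cup B$ lie in $B$. Then $S(B)\subseteq T$ by Lemma 1.3. If also $S(A)\subseteq T$, the heads of $T$ lie in $S(A)\cup S(B)$, which gives the first case. Otherwise $A\subseteq F_c$ for some $c\in T$. Here $c\notin A$, since otherwise $c$ would be the last vertex of $A$ and $S(A)$ would meet $T$. So no head of $T$ lies in $A$, and $T=S(B)$. This gives the second case. □

### 4.2 An Obstruction to Finite Rank

Families overlap, so membership in $\mathcal R(S)$ is not simply a condition on matrix ranks. We detect its failure through poles.

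Let $K$ be a nonempty collection of subsets of $V$, closed under taking subsets. Consider a rational function over $\mathbb Q$ whose variables are grouped into finite tuples $\theta_E$, $E\subseteq V$. Call it *$K$-tame* if

- it involves only tuples $\theta_E$ with $E\in K$, and
- for each irreducible factor of its denominator there is one $F\in K$ such that the factor involves only tuples $\theta_E$ with $E\subseteq F$.

**Lemma 7 (poles)** *Let $\Psi((\theta_E)_E)$ be rational and let $r$ be fixed. Suppose that for every $N$ there are real tuples $\theta_{E,i_E}$, $i_E\in\{1,\dots,N\}^E$, with jointly algebraically independent entries, and real arrays $f_{j,F}$, such that*

$$\Psi\big((\theta_{E,i_E})_E\big)=\sum_{j=1}^r\prod_{F\in K}f_{j,F}(i_F)\qquad\text{for all }i\in\{1,\dots,N\}^V.\tag{6}$$

*Then $\Psi$ is $K$-tame.*

**Proof.** We use the free set theorem of Kuratowski (1951): if $|I|=\aleph_{d-1}$ and $g$ assigns a finite subset of $I$ to each $(d-1)$-element subset, there is a $d$-element set $J$ with $j\notin g(J\setminus j)$ for all $j\in J$.

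By the compactness theorem of first-order logic, (6) and algebraic independence can be realized in a field $\mathbb F$ of characteristic zero, with $I$ in place of $\{1,\dots,N\}$. Extend the entries of the tuples to a transcendence basis $\mathcal B$ of $\mathbb F$. For each $f_{j,F}(i_F)$, choose a finite subset of $\mathcal B$ over which it is algebraic. The tuples meeting this subset carry finitely many indices. Let $g(Y)$ collect these indices over all $j,F$ and all $i_F$ with entries in $Y$. Take a free set $\{i_v:v\in V\}$.

Let $\mathcal B_F$ be $\mathcal B$ without the entries of the tuples $\theta_{E,i_E}$ with $E\not\subseteq F$, for this fixed $i$. By freeness, $f_{j,F}(i_F)$ is algebraic over $\mathbb Q(\mathcal B_F)$. If $E\notin K$, the entries of $\theta_{E,i_E}$ are missing from every $\mathcal B_F$, so by (6) $\Psi$ cannot involve them.

Suppose an irreducible factor $q$ of the denominator involves, for each $F\in K$, a variable outside $\mathcal B_F$. The $q$-adic valuation of $\mathbb Q(\mathcal B)$ is then trivial on every $\mathbb Q(\mathcal B_F)$. Any extension of it to $\mathbb F$ is trivial on their algebraic extensions. The right side of (6) thus has nonnegative valuation and the left side negative valuation, a contradiction. □

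### 4.3 Recovering the Signature

Fix $G$, the children of each confounder and the numbers of states. The positive state probabilities and kernels form a Baire space $\Theta$ under the sup norm. Primes refer to a second graph $\mathcal G'$ on $V$.

**Theorem 2 (generic signature)** *Suppose the set of $\theta\in\Theta$ with $p_\theta\in\mathcal M(\mathcal G')$ is not meagre. Then $\mathcal I\subseteq\mathcal I'$. If every confounder has at least three states, then also $\mathcal P\subseteq\mathcal P'$, and $A\preceq U$ implies $A\preceq'U$.*

**Proof.** *Step 1: a uniform bound.* Each chain of $\mathcal G'$, ending in $S$, defines through (2) and (3) an operator $\Phi$ on densities. Let $\Theta_r$ consist of those $\theta$ for which every $\Phi(p_\theta)$ is a sum of $r$ products of functions of the $x_{F'_v}$, $v\in S$, that are bounded by $r$ but not necessarily continuous. By Tychonoff's theorem, such decompositions survive pointwise limits. So $\Theta_r$ is closed, and by hypothesis some $\Theta_r$ contains a ball.

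*Step 2: tameness.* Divide $[0,1]$ into a large even number of equal intervals, and mark $N$ points in the first. Consider step kernels, which depend on each coordinate only through its interval or its marked point. Those with values close to the centre of the ball are bounded pointwise limits of kernels in the ball: interpolate across the jumps over shrinking distances and renormalize. By dominated convergence, the bound of Step 1 holds for them.

For $N=1$, call the marked point $*$. Eliminate the normalization constraints, and group the remaining kernel values into tuples $\theta_E$, where $E$ is the set of arguments equal to $*$. Put the state probabilities into $\theta_\emptyset$. Then

$$\Psi=\Phi(p_\theta)(*,\dots,*)$$

is a rational function of the $\theta_E$. Marked points do not contribute to integrals. For general $N$, the values of $\Phi(p_\theta)$ at marked points therefore form the array in (6), with tuples varying freely in an open set. By Lemma 7, $\Psi$ is $K'(S)$-tame.

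Now substitute for each $\theta_E$ rational functions, not necessarily positive, of a parameter $\epsilon$ and of variables $t_B$ with $B\subseteq E$. Suppose that as $\epsilon\to0$ the density tends to a step density $p_t$ that is positive when all $t_B=1$. The denominators in (3) then have nonzero limits, so the substitution in $\Psi$ is defined. It yields a polynomial in $\epsilon$ and the $t_B$, $B\in K'(S)$, divided by polynomials that each involve only $\epsilon$ and the variables within one member of $K'(S)$. Divide each of these polynomials by the largest power of $\epsilon$ dividing it, and let $\epsilon\to0$. We obtain:

$$\Phi(p_t)(*,\dots,*)\ \text{ is }K'(S)\text{-tame in the variables }t_B.\tag{7}$$

*Step 3: test densities.* Let $s_v(x_v)$ be $+1$ and $-1$ on the two halves of $[0,1]$, with $s_v(*)=1$. Let $\tau_v(x_v)$ be $t_{\{v\}}$ at $*$ and $1$ elsewhere. Put

$$\psi_A=\tfrac13\prod_{v\in A}s_v\tau_v.$$

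We claim that (7) applies to the following densities.

- (T1) For $A\in\mathcal I$: $1+\frac13g\prod_{v\in A}s_v$, where $g=t_A$ if $x_A=(*,\dots,*)$ and $g=1$ otherwise.
- (T2) For $A\in\mathcal P$: $1+\psi_A$.
- (T3) For $A\preceq U$ with $A\ne U$: $1+\psi_A+\psi_U$.

Density (T1) is a single kernel and needs no confounder. For the others, observe that $\psi_A=\prod_{v\in S(A)}f_v(x_{F_v})$ with $\int f_v\,dx_v=0$. Indeed, put $s_v$ into $f_v$. For each $v$ in exactly one of $A$ and $S(A)$, put a copy of $s_v$ into the factor of a child in $S(A)$. Then distribute the $\tau_v$ and the constant.

Take one or two such products $\varphi_j=\prod_{v\in C_j}f_{j,v}$ on connected sets $C_j$. If $Z_l$ has $n_{lj}\ge2$ children in $C_j$, give its state $j$ weight $\epsilon^{n_{lj}}$, and put

$$\eta_{lj}=\big(\mathbf 1\{Z_l=j\}-\epsilon^{n_{lj}}\big)/\epsilon.$$

The remaining weight goes to a third state. Set

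$$k_v=1+\sum_{j:\,v\in C_j}f_{j,v}\prod_{l:\,Z_l\to v,\ n_{lj}\ge2}\eta_{lj}.$$

For $0\le a\le n_{l1}$ and $0\le b\le n_{l2}$, the moment $\mathbb E[\eta_{l1}^a\eta_{l2}^b]$ tends to $1$ if $(a,b)$ is $(0,0)$, $(n_{l1},0)$ or $(0,n_{l2})$, and to $0$ otherwise. By connectedness, a term of $\mathbb E\prod_vk_v$ survives only if each $j$ is chosen on all of $C_j$ or nowhere.

One product gives (T2). Two products with $C_1\subseteq C_2$ give $1+\varphi_1+\varphi_2$, which is (T3) when $S(A)\subseteq S(U)$.

In the remaining case, Lemma 1.3 shows that $S(A)$ and $S(U)$ are disjoint and share no confounder. The limit is then $(1+\varphi_1)(1+\varphi_2)$. Also $A\subseteq F_c\setminus c$ for some $c\in S(U)$, so we may include $1/(1+\psi_A)$ in $f_{2,c}$. Taking $\varphi_1=\psi_A$ and $\varphi_2=\psi_U/(1+\psi_A)$ gives (T3).

*Step 4: evaluating the tests.* All orders, heads and components now refer to $\mathcal G'$. For (T1) and (T2), let $b$ be the last vertex of $A$. Choose a chain that always keeps the component of $b$ and removes heads outside $A$ as long as possible. It ends in a set $S\ni b$ with heads in $A$. By (3), $\Phi(p_t)=p_t$.

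For (T2), (7) gives $A\subseteq F'(S)$. So $A\in\mathcal P'$ and $S=S'(A)$. For (T1), it gives $A\subseteq F'_v$ for some $v\in S$. Since $b$ is the last vertex of $S$, we get $v=b$ and $A\in\mathcal I'$.

For (T3), use the corresponding chain for $U$, which ends in $S'(U)$. Let $a$ be the last vertex of $A$. If $a\in S'(U)$, then $S'(A)\subseteq S'(U)$ by Lemma 1.3. Otherwise $a$ is at some point split off into another component. At that point (3) divides by $1+\psi_A$, and no other step changes the function. Hence

$$\Phi(p_t)(*,\dots,*)=1+\frac{\prod_{v\in U}t_{\{v\}}}{3+\prod_{v\in A}t_{\{v\}}}.$$

The denominator is irreducible and involves every vertex of $A$. By (7), $A\in K'(S'(U))$. In both cases $A\preceq'U$. □

## 5 Causality: Identifying Links and Confounding

### 5.1 Existing Results

The information contained in conditional independences is completely understood (Zhang, 2008), but a confounder of all variables generally destroys all of them. For unrestricted confounders, Evans (2016) and Ansanelli et al. (2025) give rules for observational equivalence and classify small graphs. Dai et al. (2026) characterize equivalence for linear non-Gaussian models.

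For finite confounders, Anandkumar et al. (2012) and Mazaheri et al. (2023) use rank tests to recover sufficiently sparse graphs under one global latent class. Chen et al. (2024) use tensor ranks in measurement models, and Burauel et al. (2024) identify effects in piecewise affine models with Gaussian mixture noise. The results below need no sparsity, no designated measurements and no functional form.

### 5.2 The Equivalence Classes

**Theorem 3 (equivalence)** *For graphs $\mathcal G,\mathcal G'$ on $V$, the following statements are equivalent, and they can be decided in time polynomial in $d$.*

- *(a) $\mathcal M(\mathcal G)=\mathcal M(\mathcal G')$.*
- *(b) For any confounders and numbers of states with either graph, there is $\delta>0$ such that every density (1) with $\max_v\|k_v-1\|_\infty<\delta$ is also generated by a model (1) with the other graph.*
- *(c) The graphs have the same signature.*
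- *(d) The graphs are related by absorptions and twin reversals.*

*Moreover, equivalent reduced graphs with the same DAG are equal.*

**Proof.** Lemmas 3 and 4 give (d) ⇒ (a). The densities in (b) are $(r,\delta)$-weak for $\delta\le1$, with $r$ independent of $\delta$. The same lemmas and Theorem 1 therefore give (d) ⇒ (b). Each of (a) and (b) implies (c), by Theorem 2 applied to models with one three-state confounder per edge $\leftrightarrow$. In particular, moves preserve the signature.

Assume (c). We prove (d) by induction on the number of edges directed differently in $G$ and $G'$. By Lemma 5, we may take both graphs to be reduced.

Remove, one at a time and as long as possible, vertices that have no remaining child in either DAG. Call them *late*, and call the set of other vertices $V_0$. Order both DAGs with $V_0$ first and the late vertices in reverse order of removal. For late $c$ we have $F_c=F'_c$: both are the largest member of $\mathcal I$ that contains $c$ and lies among the vertices present at its removal.

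For a $\mathcal G$-intrinsic set $D$, put $D^*=S'(F(D))$.

*Claim 1. If $c\in D^*$ is late, then $F_c\in K(D)$.*

Take the last counterexample $c$. Either $c$ is a head of $D^*$, or it has a late child in $D^*$, whose family lies in $K(D)$. In both cases $c\in F(D)$. Since $\langle c\rangle'\subseteq D^*$, we have $F_c\bowtie F(D)$. Read (5) in $\mathcal G$. The first case gives $c\in D$ by Lemma 1.3. The second is $F_c\in K(D)$. The third makes $c$ the last vertex of $F(D)$, so again $c\in D$. All three contradict the choice of $c$.

*Claim 2. Let $E\subsetneq D$ be $\mathcal G$-intrinsic, with no intrinsic set strictly between them. Then $E^*\subseteq D^*$, or $F(E)\subseteq F'_c$ for some $c\in D^*\cap V_0$.*

We have $F(E)\preceq F(D)$. Reading this in $\mathcal G'$ leaves only the case $F(E)\subseteq F_c$ with a late $c\in D^*$. By Claim 1, $F_c\subseteq F_y$ for some $y\in D$, and $y\in E$ by Lemma 5.2. Thus $F(E)=F_c=F'_c$ and $c\in E^*\cap D^*$. Lemma 1.3 gives $E^*\subseteq D^*$.

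*The case $G=G'$.* Here $V_0=\emptyset$. For $y\in D$, apply Claim 2 along a maximal increasing sequence of intrinsic sets from $\langle y\rangle$ to $D$. Since $y\in\langle y\rangle^*$, we get $D\subseteq D^*$. The heads of $D^*$ lie in $F(D)$, hence among the heads of $D$. If $a\leftrightarrow b$ in $\mathcal G$, take $D=\langle\{a,b\}\rangle$. Saturation then gives $a\leftrightarrow b$ in $\mathcal G'$. By symmetry, $\mathcal G=\mathcal G'$.

*The case $G\ne G'$.* Let $v$ be the last vertex of $V_0$ in the order of $G'$. In $G$ it has a child in $V_0$; let $w$ be the first.

Every member of $\mathcal I$ that lies in $V_0$ and contains $v$ is a subset of $F'_v$. So $F_v\cup F_w\subseteq F'_v$, and this union belongs to $\mathcal I$. Its last vertex in $G$ is $w$, so $F_v\subseteq F_w$. Every vertex of $F_w\setminus\{v,w\}$ is adjacent to $v$ in the DAG and precedes $w$, so it is a parent of $v$. Thus $v\to w$ is covered in $G$ and reversed in $G'$. Also

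$$S'(F_v)=S'(F_w)=\langle v\rangle'.\tag{8}$$

*Claim 3. Let $D$ be $\mathcal G$-intrinsic with $v\in F(D)$. If $D$ contains $v$, $w$ or a $\leftrightarrow$-neighbour of $w$, then $v\in D^*$.*

Suppose first that $D$ contains $y\in\{v,w\}$. The set $F(\langle y\rangle)$ lies in $V_0$ and contains $v$, so $v\in\langle y\rangle^*$. Apply Claim 2 along a maximal sequence from $\langle y\rangle$ to $D$. At each step, the first alternative keeps $v$. In the second, $v\in F'_c$ and $c\in V_0$ force $c=v$.

Otherwise $w\notin F(D)$ by Lemma 1.3, and $F(D)\bowtie F_w$. Read (5) in $\mathcal G'$, using (8). The first case gives $v\in D^*$ by Lemma 1.3. The second gives $F(D)\subseteq V_0$, so $v$ is its last vertex and $v\in D^*$. In the third, $F_w\subseteq F'_c$ for some $c\in D^*$. A late $c$ would give $w\in F(D)$ by Claim 1, so $c=v$. This proves Claim 3.

Let $\mathcal G^+$ arise from $\mathcal G$ by *twinning* $v$ and $w$: add $v\leftrightarrow w$, and join each of them to the $\leftrightarrow$-neighbours of the other. We show that this is an absorption.

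Let $S$ be $\mathcal G^+$-intrinsic with several $\mathcal G$-components. It meets $\{v,w\}$, and so contains $v$ by Lemma 1.3. Each component contains $v$, $w$ or a $\mathcal G$-neighbour of $w$. Since $S$ is $\mathcal G$-closed, the first case of (5) cannot hold in $\mathcal G$ for intrinsic sets in different components.

For two components with $v\in F(D_1)\cap F(D_2)$, Claim 3 gives $v\in D_1^*\cap D_2^*$. Hence $F(D_1)\bowtie F(D_2)$, and one of them absorbs the other. Absorption is transitive, so one such component $S^\circ$ absorbs all the others of this kind.

Any remaining component $D$ has $v\notin F(D)$ and contains a neighbour of $w$. So $F(D)\bowtie F_w$. By (5) in $\mathcal G'$, (8) and $F_v\subseteq F_w$, also $F(D)\bowtie F_v$. In $\mathcal G$, the only possible case of (5) is $F(D)\in K(\langle v\rangle)$. Thus $D$ is absorbed by the component of $v$, and hence by $S^\circ$.

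We may therefore pass to $\mathcal G^+$ and reverse $v\to w$. This removes one disagreement with $G'$ and completes the induction.

Algorithm 1 follows this proof. Its tests are correct because equivalent reduced graphs with the same DAG are equal. It makes at most $\binom d2$ rounds, each taking polynomial time. □

**Algorithm 1** Equivalence test

```
input graphs 𝒢, 𝒢′
if their DAGs are not Markov equivalent, output "no"
reduce both graphs (Lemma 5)
while their DAGs differ do
    choose v → w as in the proof of Theorem 3
    form 𝒢⁺ by twinning v and w in 𝒢
    if the reduction of 𝒢⁺ is not 𝒢, output "no"
    reverse v → w in 𝒢⁺ and let 𝒢 be the reduction of the result
end while
output "yes" if 𝒢 = 𝒢′, and "no" otherwise
```

### 5.3 Identification from the Distribution

Call $\theta\in\Theta$ *generic* if it avoids each of the finitely many sets $\{\theta:p_\theta\in\mathcal M(\mathcal G')\}$ that is meagre. All models outside a meagre set are generic. This condition plays the role of faithfulness.

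**Theorem 4 (identifying links and confounding)** *Let $p$ be the density of a generic model (1) with graph $\mathcal G$.*

1. *Every model (1) with density $p$ has a direct link between each pair that is adjacent in $G$. If that model is also generic, its DAG is Markov equivalent to $G$.*
2. *Suppose every confounder of the given model has at least three states. Among the graphs whose rank model contains $p$, those equivalent to $\mathcal G$ are exactly the ones with the smallest signature under inclusion. In particular, two such generic models with the same density have graphs related by absorptions and twin reversals.*

**Proof.** If $p\in\mathcal M(\mathcal G')$, genericity provides the hypothesis of Theorem 2. The two-element sets in $\mathcal I$ are the adjacent pairs, and equality of $\mathcal I$ is Markov equivalence. This gives part 1. Part 2 follows from the remaining inclusions in Theorem 2 and from Theorem 3. □

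By Theorem 3(b), there is an open set of models on which no graph equivalent to the true one can be refuted. The competing model may need more states and need not be generic.

## 6 Examples

**A confounder of all variables.** Conditional independence tests generically return a complete graph in this case. Theorem 4.1 recovers the skeleton and the v-structures of every DAG, however dense, without knowledge of the number of states.

**Three variables.** The chain $1\to2\to3$ can carry eight sets of edges $\leftrightarrow$. Reduction leaves three classes.

| Edges $\leftrightarrow$ | Reduced graph | Constraint (all sums finite) |
|---|---|---|
| none, or only $1\leftrightarrow2$ | no confounding | $X_1\perp\!\!\!\perp X_3\mid X_2$ |
| only $1\leftrightarrow3$ | front-door graph | $p(x_1)\,p(x_3\mid x_1,x_2)=\sum_i a_i(x_1)\,b_i(x_2,x_3)$ |
| the other five | instrumental graph, $2\leftrightarrow3$ | $p(x)=\sum_i a_i(x_1,x_2)\,b_i(x_2,x_3)$ |

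The last two rows have no nested Markov constraints. In the front-door graph, the only covered edge is $1\to2$, and twinning its ends changes the reduced graph. By the proof of Theorem 3, the front-door graph is alone in its class. Under the assumptions of Theorem 4.2, observational data thus identify it completely, including both directions.

**The relation $\preceq$ is needed.** Take $1\to3\to4\leftarrow2$ with $1\leftrightarrow2$ and $3\leftrightarrow4$. Adding $2\leftrightarrow4$ changes neither $\mathcal I$ nor $\mathcal P$. But $\{1,2\}\preceq\{1,2,4\}$ holds only after the addition, so the two graphs are not equivalent.

## 7 Conclusion

For continuous observations and independent finite confounders, rank constraints lead to equivalence classes that can be described exactly and tested efficiently. Generic distributions identify these classes when all confounders have at least three states. When binary confounders are present, we have proved identification only of the Markov equivalence class of the direct links. Inequality constraints or bounds on the numbers of states may separate further graphs, and estimation from finite samples is not treated here.
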